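# Exact Calibration of Weight-Space Queries on Every Nonuniform Codebook

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) query to a quantized model is rounded before its loss is measured, so its mean response to the gradient depends on the position of the weights. Shu and Zhu showed that no fixed radius matches all cells of a nonuniform codebook, and moved the query to the compander coordinate. We ask whether a fixed perturbation *law* can still give the exact response everywhere. It can, once the decision thresholds are chosen correctly. Every unclipped scalar codebook with gaps at most $h$ has a deterministic monotone rounding rule whose error contains no frequency below $\pi/h$. One explicit law of standard deviation $h$, the same for all such codebooks, then makes rounding unbiased and the response matrix exactly the identity. The bandwidth is sharp: shortening a single gap of a uniform codebook lowers the best possible value from $2\pi/h$ to $\pi/h$. The main tool is a sharp extension of the polygon inequality. Weights below $1/(2n)$ that sum to one can be placed on the unit circle, in any prescribed order, so that their first $n$ moments vanish. A second construction makes weight-space ZO exactly unbiased on all quadratic losses.

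## 1 Introduction

Forward-only training estimates gradients from losses at randomly perturbed weights [1]. On a quantized model, the perturbed weights are rounded first. Shu and Zhu [2] summarize the effect by a response matrix $M_Q(x)$: to first order, the mean estimate is $M_Q(x)\nabla F(x)$. They prove that the number of cells spanned by a fixed radius varies with the slope of the compander. Their method, CAQ-ZO, therefore uses steps that depend on the location in weight space.

The span describes one query, whereas $M_Q$ averages over all queries. This leaves a question open: **on which codebooks can a location-independent perturbation give $M_Q\equiv I$, and how large must the perturbation be?** For uniform codebooks, classical dither theory gives the answer [3–5]. The rounding error is periodic, and a suitable perturbation cancels its harmonics. On a nonuniform codebook the error has no period at the scale of a cell. The usual remedies, stochastic rounding and dithering in the compander coordinate [6], both adapt the noise to the location.

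We show that every codebook with bounded gaps can be calibrated, at a radius equal to its largest gap. The freedom we use lies in the thresholds. Regard the gaps as the side lengths of a polygon and the thresholds as the directions of its sides. The first harmonic of the rounding error vanishes exactly when the polygon closes. We need it to stay closed when all directions are doubled, tripled, and so on, and we find the sharp bound on side lengths that guarantees this.

**Contributions.** First, we show that in general both the thresholds and the direction law must change (Theorem 1). Second, we prove the higher polygon inequality with its optimal constant (Theorem 2). Third, we deduce exact calibration on every codebook and prove that the bandwidth cannot be improved (Theorems 3 and 4). Fourth, we remove the gradient-proportional bias and the dimension-dependent radius condition from the weight-space guarantee of [2], and we remove all bias on quadratics (Theorems 5 and 6). As in [2] and in dither theory, the exact statements concern unclipped quantizers. Section 5 bounds the effect of clipping.

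## 2 Preliminaries

### 2.1 Problem Setup

A *codebook* is an increasing sequence $\mathcal C=(c_j)_{j\in\mathbb Z}$, unbounded in both directions, with gaps $\delta_j=c_j-c_{j-1}\le h$. A finite table becomes a codebook by repeating its gaps periodically, or by continuing it with a constant step.

A *rounding rule* is a nondecreasing right-continuous map $Q:\mathbb R\to\mathcal C$ whose *residual*
$$r(x)=Q(x)-x$$
is bounded. Its jump points are its *thresholds*. A rule may skip levels, and it acts on vectors coordinatewise. Nearest rounding is one example. The companding quantizer $\phi^{-1}\circ U\circ\phi$ of [2] is another, with $h\le B_\phi\Delta$ in their notation.

### 2.2 The Response of a Weight-Space Query

Let $u\in\mathbb R^d$ have i.i.d. symmetric coordinates of variance one, and fix a radius $\mu>0$. For a sampled loss $f(\cdot;\xi)$ with mean $F$, the weight-space estimator is
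$$
\hat\nabla(x)=\frac{f(Q(x+\mu u);\xi)-f(Q(x-\mu u);\xi)}{2\mu}\,u. \tag{1}
$$
The response matrix of [2, Appendix B.2] is
$$M_Q(x)=\frac1{2\mu}\,\mathbb E\big[u\,(Q(x+\mu u)-Q(x-\mu u))^\top\big].$$
By independence and symmetry it is diagonal, with entries $1+\mu^{-1}\mathbb E[u_i\,r(x_i+\mu u_i)]$. The problem is therefore scalar. We call the query

- *calibrated* if $M_Q\equiv I$, that is, $\mathbb E[u\,r(x+\mu u)]=0$ for all $x\in\mathbb R$;
- *unbiased* if $\mathbb E\,Q(x+\mu u)=x$, that is, $\mathbb E\,r(x+\mu u)=0$ for all $x\in\mathbb R$.

### 2.3 Spectral Gaps and Band-Limited Directions

The *spectrum* $\operatorname{spec}g$ of a bounded function is the support of its distributional Fourier transform. We say that $g$ has *spectral gap* $\Omega$ if its spectrum misses $(-\Omega,\Omega)$. Put $\chi(\omega)=\mathbb E e^{i\omega\mu u}$ for scalar $u$. The perturbation is *$\Omega$-band-limited* if $\chi$ vanishes outside $(-\Omega,\Omega)$.

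**Lemma 1 (Spectral Criterion).**

*(a) If a bounded $g$ has spectral gap $\Omega$, and $k\in L^1$ has $\hat k=0$ outside $(-\Omega,\Omega)$, then $g*k\equiv0$. In particular, if $r$ has spectral gap $\Omega$, every $\Omega$-band-limited perturbation is calibrated and unbiased.*

*(b) An unbiased query has $\chi=0$ on $\operatorname{spec}r$. A calibrated query has $\chi'=0$ on $\operatorname{spec}r$.*

We use two classical laws. *Bohman directions* [7] have density
$$
p(u)=\frac{4\cos^2(\pi u/2)}{\pi^2(1-u^2)^2}. \tag{2}
$$
Their variance is one. Their characteristic function is $(1-\omega/\pi)\cos\omega+\pi^{-1}\sin\omega$ on $[0,\pi]$ and zero beyond. At radius $\mu$ they are $(\pi/\mu)$-band-limited.

*Ingham directions* [8] of order $0<\alpha<1$ have density proportional to $\prod_{k\ge1}\operatorname{sinc}^2(k^{-1/\alpha}u)$, rescaled to variance one, where $\operatorname{sinc}t=\sin t/t$. They are band-limited because $\sum k^{-1/\alpha}<\infty$. Their tails are $O(e^{-c|u|^\alpha})$, because each factor with $k\le(|u|/2)^\alpha$ is at most $1/4$.

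## 3 Standard Thresholds and Light-Tailed Directions Cannot Be Calibrated

Call $\mathcal C$ *eventually uniform with step $s$* if it agrees on a right half-line with a progression $\Lambda=a+s\mathbb Z$. Every finite table continued with a constant step is of this kind.

**Theorem 1 (Both the Thresholds and the Law Must Change).** *Let $\mathcal C$ be eventually uniform with step $s$, and let $Q$ use a level outside $\Lambda$. In each of the following cases, the query is neither calibrated nor unbiased at any radius.*

*(i) The residual agrees with an $s$-periodic function on a right half-line. The direction law is arbitrary.*

*(ii) $\mathbb E e^{c|u|}<\infty$ for some $c>0$. The thresholds are arbitrary.*

Case (i) includes nearest rounding and every eventually affine compander. Case (ii) includes Gaussian directions, Rademacher directions, and Rademacher directions with a bounded random radius. The obstruction identified in [2] thus survives averaging if either the usual thresholds or the usual directions are kept. The proof is in Appendix B.2.

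## 4 PR-ZO: Polygon Rounding

Suppose the gaps $\delta_1,\dots,\delta_N$ repeat with period $P=\sum_j\delta_j$, and let $Q$ jump by $\delta_j$ on $t_j+P\mathbb Z$. For $k\ne0$, the $k$th Fourier coefficient of $r$ is a nonzero multiple of $\sum_j\delta_je^{-2\pi ikt_j/P}$. We need the first several of these sums to vanish. The codebook prescribes both the weights and their order.

**Theorem 2 (Higher Polygon Inequality).** *Let $n\ge1$, and let $w_1,\dots,w_N\in(0,\frac1{2n})$ sum to one. There are angles $\theta_1<\dots<\theta_N<\theta_1+2\pi$ with*
$$
\sum_{j=1}^N w_je^{ik\theta_j}=0,\qquad k=1,\dots,n. \tag{3}
$$
*For every $n$, the statement is false with any larger constant in place of $\frac1{2n}$, even if the angles may coincide or be reordered.*

For $n=1$, this says that sides shorter than half the perimeter form a convex polygon. For general $n$ we deform the regular polygon. The deformation can be obstructed only if all nodes are critical points of one trigonometric polynomial. We prove that the maximum of that polynomial must then carry mass at least $1/(2n)$. It therefore holds two or more nodes, and separating them removes the obstruction (Appendix B.3).

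**Algorithm 1: PR-ZO**

1. Let $n$ be the largest integer strictly below $P/(2h)$. Solve (3) with $w_j=\delta_j/P$. If $n=0$, take any strictly ordered angles.
2. Set $t_j=P\theta_j/(2\pi)$, and shift all thresholds together so that $r$ has mean zero.
3. Fix a $(\pi/h)$-band-limited perturbation law.
4. Iterate $x_{t+1}=x_t-\eta\hat\nabla_K(x_t)$, where $\hat\nabla_K$ averages (1) over $K$ directions with one shared sample.

Steps 1 and 2 are done once per table. The levels are unchanged and rounding stays deterministic. The iterate is stored in full precision, as in the weight-space baseline of [2].

## 5 Theoretical Guarantees and Comparisons

We first state the calibration guarantee and its converse, and then the consequences for the estimator. All proofs are in Appendix B.

**Theorem 3 (Exact Calibration on Every Codebook).** *Every codebook with gaps at most $h$ has a rounding rule whose residual satisfies $|r|\le h$ and has spectral gap $\pi/h$. If the gaps are periodic, Algorithm 1 gives such a rule, and it uses every level. For every $(\pi/h)$-band-limited perturbation, including Bohman directions at $\mu=h$,*
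$$
M_Q(x)=I\quad\text{and}\quad\mathbb E\,Q(x+\mu u)=x\qquad\text{for all }x\in\mathbb R^d.
$$

The theorem needs no smooth compander and no lower bound on the gaps.

For a finite table $c_0<\dots<c_N$, apply it to the periodic extension and clip the output to $[c_0,c_N]$. Suppose $x$ is at distance at least $R+h$ from both ends. Since $|r|\le h$, clipping changes $Q(y)$ by at most $(|y-x|-R)_+$. The scalar response therefore differs from one by at most $\mathbb E[u^2\mathbf 1\{\mu|u|>R\}]$. For Ingham directions at radius $O_\alpha(h)$, this is $O(e^{-c(R/h)^\alpha})$. The term is small for long tables but need not be small at four bits.

**Theorem 4 (The Bandwidth Is Sharp).** *Let $h=\sup_j\delta_j$.*

*(a) No residual has a spectral gap larger than $2\pi/h$.*

*(b) Suppose $\mathcal C$ is eventually uniform with step $h$ and does not contain all of $\Lambda$. Then the spectrum of every residual meets $(0,\pi/h]$. Consequently, whatever the thresholds, Bohman directions are neither calibrated nor unbiased at any $\mu<h$, and no law is unbiased at any $\mu<h/2$.*

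Nearest rounding on a uniform codebook attains the bound in (a). Shortening one of its gaps, however slightly, produces a codebook covered by (b). Nonuniformity thus costs at most a factor of two in bandwidth, and a single defect already costs the whole factor.

Below, $\lesssim$ hides universal constants.

**Assumption 1 (Loss Regularity).** Almost surely, $f(\cdot;\xi)$ is $L$-smooth on $\mathbb R^d$. Its gradient has mean $\nabla F$ and variance at most $\sigma^2$, and $F\ge F_\star$.

**Theorem 5 (Estimator Error and Stationarity).** *Use the rule of Theorem 3 and Ingham directions of order $1/2$. Take $\mu=Ch$, with $C$ a universal constant that makes them $(\pi/h)$-band-limited. Under Assumption 1,*
$$\|\mathbb E\hat\nabla_K(x)-\nabla F(x)\|^2\lesssim L^2h^2d.$$
*If $\eta\le c/[L(1+d/K)]$ for a small universal $c$, then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\lesssim\frac{F(x_0)-F_\star}{\eta T}+L^2h^2d+L\eta\Big[\Big(1+\frac dK\Big)\sigma^2+\frac{L^2h^2d^3}{K}\Big].
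$$

The weight-space bound of [2, Theorem 4] must absorb a bias proportional to $\|\nabla F\|$, and it requires $\mu\gtrsim dB_\phi\Delta$. Calibration removes that bias at a radius independent of $d$. The factor $d$ in our floor, in place of their $d^3$, comes from a finer estimate of the Taylor remainder.

The remaining bias is due to curvature. Its leading term can also be removed, at the cost of a constant factor in radius.

**Theorem 6 (Higher Moments and Quadratic Losses).** *For each $m\ge2$ there is $\kappa_m>0$ with the following property. Every codebook with gaps at most $h$ has a rounding rule, and constants $\lambda_1=0,\lambda_2,\dots,\lambda_m$, such that $r^k-\lambda_k$ has spectral gap $\kappa_m/h$ for all $k\le m$.*

*With Ingham directions of order $1/2$ at a radius $O_m(h)$, the first $m$ moments of $Q(x+\mu u)-x$ are then independent of $x$. If the sampled losses are quadratic, $\mathbb E\hat\nabla(x)=\nabla F(x)$ at every $x$.*

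This extends the signal-independent moments of nonsubtractive dither [4, 5] from uniform to arbitrary codebooks. The construction uses a thinned set of levels, and its constant is not claimed to be sharp.

## 6 Worked Example

We report no experiments. The smallest case can be checked by hand.

Take the table $\{0,3,7,12\}$, whose gaps are $3,4,5$. Here $P=12$, $h=5$ and $n=1$, and (3) is the closing relation of a right triangle:
$$3+4i+5\cdot\frac{-3-4i}{5}=0.$$
Each cell has length proportional to an exterior angle of this triangle. After centering, the thresholds are approximately $1.762,\ 4.762,\ 9.533$. Nearest rounding would use $1.5,\ 5,\ 9.5$. With the new thresholds and directions (2) at radius $5$, the periodically extended quantizer has response exactly one at every point.

## 7 Conclusion

A fixed weight-space perturbation can be calibrated exactly on any scalar codebook with bounded gaps. The thresholds come from the higher polygon inequality, and the optimal universal bandwidth is $\pi/h$. Two points remain open. For the codebooks in Theorem 4(b), we locate the least standard deviation of an unbiased perturbation only between $h/2$ and $h$. We also give no running-time bound for solving (3).

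## Appendix A. Related Work

The response matrix and the fixed-radius obstruction are due to Shu and Zhu [2]. Our results are consistent with their Theorem 1, which concerns the span of one stencil. Lemma 1 is the characteristic-function criterion of dither theory [3–5], stated without periodicity. Akyol and Rose [6] treat nonuniform quantizers by dithering in the compander coordinate. Ling and Li [9] treat shift-periodic quantizers with a dither matched to the period lattice. For a periodically extended table, that scale is the length of the whole table. Our scale is one gap, and Theorem 3 needs no periodicity.

Calibration is also a weighted tiling of the line by translates of one function. Tilings with unit weights and compactly supported tiles are rigid [10], which parallels Theorem 1(ii). Kolountzakis and Lev [12] built nonperiodic tilings using Kargaev's implicit-function method [11]. Our proof of Theorem 6 borrows that perturbative idea. Theorem 3 allows gaps that are arbitrarily far from uniform and reaches the critical bandwidth. The exponentiation of an analytic signal in the proof of Theorem 4 follows an idea used in Logan's click modulation [15].

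The closest result to Theorem 2 that we know is by Ehler et al. [14]. Extending the method of [13], they construct cubature formulas with prescribed weights on manifolds. Their node count has the optimal order, but the constant is not sharp and no ordering of the nodes is prescribed. On the circle, Theorem 2 gives the exact constant for every degree. It also preserves the order, which a rounding rule requires.

## Appendix B. Main Proof Details

We use three published facts.

**(W)** If $g\in L^\infty$, $\nu$ is a finite signed measure, and $g*\nu=0$, then $\hat\nu=0$ on $\operatorname{spec}g$. This is [16, Theorem 9.3], applied to $\nu$ convolved with a Gaussian.

**(H)** The boundary values of a nonzero function $G$ in $H^2$ or $H^\infty$ of a half-plane satisfy $\int\log|G(t)|\,(1+t^2)^{-1}dt>-\infty$ [17, Chapter II].

**(V)** Let $\operatorname{saw}(x)=x-\lfloor x\rfloor-\frac12$. For each $n\ge0$ there are $1$-periodic trigonometric polynomials $S^-\le\operatorname{saw}\le S^+$ of degree at most $n$, where $S^\pm$ has mean $\pm1/(2n+2)$ [18, Theorem 18].

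### B.1 Proof of Lemma 1

(a) For $0<a<1$, the dilate $k_a(y)=ak(ay)$ has spectrum in $[-a\Omega,a\Omega]$. Hence $k_a=k_a*\varphi$ for a Schwartz function with $\hat\varphi\in C_c^\infty(-\Omega,\Omega)$. Since $g*\varphi=0$, we get $g*k_a=0$. As $a\uparrow1$, $k_a\to k$ in $L^1$, so $g*k=0$ everywhere.

A band-limited perturbation has a density $p$. Apply the identity to $k(y)=p(y)$ and $k(y)=yp(y)$.

(b) Let $\nu$ be the law of $\mu u$. Apply (W) to $\nu$ and to $y\,\nu(dy)$. ∎

### B.2 Proof of Theorem 1

Suppose the query is calibrated or unbiased. We show that $Q$ takes values only in $\Lambda$.

(i) We have $\chi(0)=1$, $\chi'(0)=0$ and $\chi''(0)=-\mu^2$. By Lemma 1(b), $\operatorname{spec}r$ misses some interval $(0,\omega_0)$. Let $r_0$ be the periodic function in the hypothesis. Then $g=r-r_0$ vanishes on a half-line, and its spectrum misses an interval.

Take a nonzero Schwartz function $\varphi$ whose spectrum lies in a sufficiently small neighborhood of zero. Then $\widehat{g\varphi}$ vanishes on an interval. Up to a modulation it belongs to $H^2$, because $g\varphi\in L^2$ vanishes on a half-line. By (H), $g\varphi=0$. Since $\varphi$ is entire, $g=0$ almost everywhere. Thus $Q(x+s)=Q(x)+s$ for all $x$, and all values of $Q$ lie in $\Lambda$.

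(ii) Now $\chi$ is real analytic and nonconstant, so Lemma 1(b) makes $\operatorname{spec}r$ locally finite. By Dirichlet's simultaneous approximation theorem, choose $\tau_l\to+\infty$ with $e^{i\omega\tau_l}\to1$ for every $\omega\in\operatorname{spec}r$.

If $\hat\varphi\in C_c^\infty$, then $r*\varphi$ is bounded and has finite spectrum. It is therefore a finite combination of these exponentials, and $(r*\varphi)(\tau_l)\to(r*\varphi)(0)$. Such $\varphi$ are dense in $L^1$, so $r(\cdot+\tau_l)\to r$ in the weak-star topology.

By monotonicity, $Q(x+\tau_l)-\tau_l\to Q(x)$ at every continuity point $x$. For fixed $x,y$ and large $l$, we have $Q(x+\tau_l)-Q(y+\tau_l)\in s\mathbb Z$. Hence $Q(x)-Q(y)\in s\mathbb Z$ at continuity points, and everywhere by right-continuity. Taking $y$ large gives $Q(x)\in\Lambda$. ∎

### B.3 Proof of Theorem 2

Write $\langle g\rangle$ for the mean of $g$ on the circle.

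**Lemma 2 (Mass at the Maximum).** *Let $\nu$ be a probability measure on the circle with $\int g\,d\nu=\langle g\rangle$ for all trigonometric polynomials $g$ of degree at most $n$. Let $f$ be a nonconstant real trigonometric polynomial of degree at most $n$, with $f'=0$ on the support of $\nu$. At every global maximum $\tau$ of $f$,*
$$f''(\tau)<0\qquad\text{and}\qquad\nu(\{\tau\})\ge\frac1{2n}.$$

*Proof.* Rotate so that $\tau=0$, and let $f_0(\theta)=\frac12(f(\theta)+f(-\theta))$. Define
$$
g(\theta)=-f'(\theta)\cot\frac\theta2,\qquad q(\theta)=\frac{f(0)-f_0(\theta)}{\sin^2(\theta/2)}.
$$
Since $f'(0)=0$, $g$ is a trigonometric polynomial of degree at most $n$. Since $f_0$ is a polynomial in $\cos\theta$, $q$ is one of degree at most $n-1$. Also $q\ge0$ and $q\not\equiv0$, because $0$ is a global maximum of a nonconstant function. At the origin, $g(0)=q(0)=-2f''(0)$.

The even part of $g$ is $(f(0)-f_0)'\cot(\theta/2)$. Integrating it by parts gives $\langle g\rangle=\frac12\langle q\rangle$. As $g$ vanishes on the support of $\nu$ away from $0$,
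$$
q(0)\,\nu(\{0\})=\int g\,d\nu=\tfrac12\langle q\rangle>0.
$$
In particular $q(0)>0$, so $f''(0)<0$. Finally, $q$ is nonnegative and has degree below $n$, so
$$\langle q\rangle=\frac1n\sum_{l=0}^{n-1}q(2\pi l/n)\ge\frac{q(0)}n.$$
The last two displays give $\nu(\{0\})\ge1/(2n)$. ∎

Put $\gamma(\theta)=(e^{ik\theta})_{k=1}^n\in\mathbb C^n=\mathbb R^{2n}$, so that (3) reads $\sum_jw_j\gamma(\theta_j)=0$. Call a solution *weak* if $\theta_1\le\dots\le\theta_N\le\theta_1+2\pi$, and *strict* if all these inequalities are strict. Indices are read cyclically.

**A weak solution yields a strict one.** Let $\tau_a$ be the distinct positions of a weak solution on the circle, with total masses $W_a$. Let $A$ index the positions that hold two or more nodes. We claim that the cone generated by
$$
\pm\gamma'(\tau_a)\ \ (\text{all }a),\qquad\gamma''(\tau_a)\ \ (a\in A)
$$
is all of $\mathbb R^{2n}$.

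Otherwise some nonzero real linear functional $\ell$ is nonnegative on this cone. Then $f=\ell\circ\gamma$ is nonconstant, $f'(\tau_a)=0$ for all $a$, and $f''(\tau_a)\ge0$ for $a\in A$. Apply Lemma 2 with $\nu$ giving mass $W_a$ to $\tau_a$. Some position has $f''(\tau_a)<0$ and $W_a\ge1/(2n)$. Every single weight is below $1/(2n)$, so $a\in A$. This contradiction proves the claim.

It follows that the linear map
$$
J(\alpha,\beta)=\sum_a\alpha_aW_a\gamma'(\tau_a)+\sum_{a\in A}\beta_a\gamma''(\tau_a)
$$
is surjective. It also has a zero $(\alpha^0,\beta^0)$ with every $\beta_a^0>0$. To find one, express $-\sum_{a\in A}\gamma''(\tau_a)$ as a member of the cone.

Within each cluster $a\in A$, choose numbers $v_j$ that increase strictly along the cluster and satisfy $\sum w_jv_j=0$ and $\sum w_jv_j^2=2$. Move node $j$ at position $a$ to
$$
\theta_j(\epsilon)=\theta_j+\epsilon\sqrt{\beta_a}\,v_j+\epsilon^2\alpha_a,
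$$
omitting the middle term when $a\notin A$. By Taylor expansion, $\epsilon^{-2}\sum_jw_j\gamma(\theta_j(\epsilon))$ extends smoothly to $\epsilon=0$ near $(\alpha^0,\beta^0)$, and there it equals $J(\alpha,\beta)$. The implicit function theorem gives zeros $(\alpha,\beta)\to(\alpha^0,\beta^0)$ as $\epsilon\downarrow0$. For small $\epsilon>0$, these are strict solutions.

**Continuation.** The hypothesis forces $N>2n$. For this $N$, the admissible weight vectors form a convex set $\mathcal W$. Let $\mathcal S\subset\mathcal W$ consist of those with a weak solution.

- $\mathcal S$ is nonempty, since the $N$th roots of unity solve the equal-weight case.
- $\mathcal S$ is closed in $\mathcal W$, by compactness after fixing $\theta_1=0$.
- $\mathcal S$ is open in $\mathcal W$. Each member has a strict solution. There the vectors $\gamma'(\theta_j)$ span $\mathbb R^{2n}$, because a nonzero trigonometric polynomial of degree at most $n$ has at most $2n<N$ zeros. The implicit function theorem applies.

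Therefore $\mathcal S=\mathcal W$, and every admissible weight vector has a strict solution.

**Sharpness.** Take any $a\in(\frac1{2n},\frac1{2n-1})$. Use $2n-1$ weights equal to $a$, and one weight $\lambda a=1-(2n-1)a$. Then $0<\lambda<1$.

Suppose (3) holds, and rotate the last node to $1$. The other nodes satisfy $\sum_jz_j^k=-\lambda$ for $1\le k\le n$. Expanding logarithms gives
$$
\sum_kA_kX^k:=\prod_{j=1}^{2n-1}(1-z_jX)=(1-X)^{-\lambda}+O(X^{n+1}).
$$
Thus $A_{n-1}>0$ and $A_n/A_{n-1}=(n-1+\lambda)/n\in(0,1)$. But a polynomial of degree $2n-1$ with all its roots on the unit circle has $|A_{n-1}|=|A_n|$. ∎

### B.4 Proof of Theorem 3

First let the gaps be periodic. The integer in Algorithm 1 satisfies $n<P/(2h)\le n+1$. If $n\ge1$, then $w_j\le h/P<1/(2n)$, so Theorem 2 supplies the angles. Define
$$
r_0(x)=-\sum_{j=1}^N\delta_j\operatorname{saw}\Big(\frac{x-t_j}P\Big).
$$
The function $x+r_0(x)$ is a step function with jumps $\delta_j$ in the prescribed order. Its range is therefore $\mathcal C+\beta$ for some $\beta$. The rule $Q(x)=x+r_0(x+\beta)$ has range exactly $\mathcal C$.

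The residual has mean zero, and (3) removes its harmonics $1\le|k|\le n$. It thus has spectral gap $2\pi(n+1)/P\ge\pi/h$. Again by (3),
$$\sum_j\delta_jS^\pm\Big(\frac{x-t_j}P\Big)=\pm\frac P{2n+2}.$$
So (V) gives $|r|\le P/(2n+2)\le h$.

For a general codebook, extend the block $c_{-l},\dots,c_l$ periodically, and let $Q_l$ be the rule just constructed. On any bounded interval, $Q_l$ eventually takes values in a fixed finite subset of $\mathcal C$. Helly's selection theorem gives a pointwise convergent subsequence. Make its limit right-continuous. This is a rounding rule with $|r|\le h$, and dominated convergence against Schwartz functions preserves the spectral gap. Lemma 1(a) completes the proof. ∎

### B.5 Proof of Theorem 4

(a) Suppose $r$ has spectral gap $\Omega$, and put $k(x)=\operatorname{sinc}^2(\Omega(x-t)/2)$. Integration by parts and Lemma 1(a) give
$$\int k\,dQ=\int k-\int k'r=\frac{2\pi}\Omega.$$
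Since $k\ge0$ and $k(t)=1$, every jump of $Q$ is at most $2\pi/\Omega$. Every gap of $\mathcal C$ is contained in a jump, so $h\le2\pi/\Omega$.

(b) Normalize so that $h=1$ and $\Lambda=\mathbb Z$. Suppose $\operatorname{spec}r$ misses $(0,\pi]$. The spectrum is closed and symmetric, so for some $\Omega>\pi$ it meets $(-\Omega,\Omega)$ at most at zero. Since $r$ is bounded, the component at zero is a constant $\beta$. Replacing $Q(x)$ by $Q(x-\beta)$, we may assume that $r$ has spectral gap $\Omega$.

*Analytic extension.* Fix $\Omega_1\in(\pi,\Omega)$ and a smooth real function $\zeta$ that is $0$ below $\Omega_1$ and $1$ above $\Omega$. For $z=x+iy$ with $y>0$, put
$$
k_z(t)=\frac1\pi\int\zeta(\omega)e^{i\omega(z-t)}\,d\omega,\qquad E(z)=\int k_z(t)\,r(t)\,dt.
$$
Two integrations by parts show that $E$ is holomorphic and that $\|k_z\|_1=O(y^2e^{-\Omega_1y})$ for $y\ge1$. Hence, for some $\epsilon\in(0,\pi)$,
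$$
E(z)=O(e^{-(\pi+\epsilon)y})\qquad\text{for }y\ge1,\text{ uniformly in }x. \tag{4}
$$
The function $\operatorname{Re}k_z$ differs from the Poisson kernel by an integrable function with spectrum in $[-\Omega,\Omega]$. By Lemma 1(a), $\operatorname{Re}E$ is the Poisson integral of $r$.

Set $W=z+E$ and $G=e^{-i\pi W}$. Monotonicity of $Q$ and the Cauchy–Riemann equations give
$$\partial_y\operatorname{Im}W=\partial_x\operatorname{Re}W\ge0.$$
Together with (4), this shows that $|G|=e^{\pi\operatorname{Im}W}$ is bounded on $0<y\le1$.

*Reflection.* On some half-line $x>x_0$, the rule $Q$ is integer-valued. Between thresholds on this half-line, $\operatorname{Re}W$ tends to an integer at the boundary, so $\operatorname{Im}G\to0$. Schwarz reflection extends $G$ across these intervals. The thresholds are isolated singularities, and they are removable because $G$ is bounded near them. Thus $G$ is holomorphic on $\operatorname{Re}z>x_0$, with $G(\bar z)=\overline{G(z)}$.

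*Uniqueness.* In the upper half-plane,
$$
G(z)-2\cos\pi z=e^{-i\pi z}\big(e^{-i\pi E(z)}-1\big)-e^{i\pi z}.
$$
By (4), reflection, and the bound on the strip, $G-2\cos\pi z$ is $O(e^{-\epsilon|y|})$ throughout $\operatorname{Re}z>x_0$. Apply (H) on the half-plane $\operatorname{Re}z>x_0+1$. The logarithmic integral equals $-\infty$, so $G=2\cos\pi z$. By analytic continuation, this holds on the whole upper half-plane.

It follows that $E=(i/\pi)\log(1+e^{2\pi iz})$. Taking boundary real parts shows that $Q$ is rounding to the nearest integer. Then $\mathbb Z\subset\mathcal C$, a contradiction.

*Radius bounds.* We now have a spectral point $\omega\in(0,\pi/h]$. For Bohman directions, $\chi>0$ and $\chi'<0$ on $(0,\pi/\mu)$, so Lemma 1(b) excludes $\mu<h$. For any unbiased law, the elementary inequality $\cos t\ge\pi/4-t^2/\pi$ gives
$$0=\chi(\omega)\ge\frac\pi4-\frac{\omega^2\mu^2}\pi.$$
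Hence $\mu\ge\pi/(2\omega)\ge h/2$. ∎

### B.6 Proof of Theorem 5

Condition on $\xi$ and write $f=f(\cdot;\xi)$. Put
$$D=Q(x+\mu u)-x,\qquad R(D)=f(x+D)-f(x)-\langle\nabla f(x),D\rangle.$$
The coordinates of $D$ are independent. By Theorem 3, $\mathbb ED_i=0$, $\mathbb E[D_iu_i]=\mu$, and $|D_i|\le\mu|u_i|+h$. Symmetry of $u$ gives
$$
\mathbb E\hat\nabla=\nabla f(x)+\mu^{-1}\mathbb E[R(D)u].
$$

Resample $u_i$ as $u_i'$, and call the resulting displacement $D'$. Then
$$\mathbb E[R(D)u_i]=\tfrac12\mathbb E[(R(D)-R(D'))(u_i-u_i')].$$
Smoothness gives
$$|R(D)-R(D')|\le|D_i-D_i'|\,|\partial_iR(D)|+\tfrac L2|D_i-D_i'|^2.$$
All moments of $u_i$ are finite and $\mu=Ch$, so Cauchy–Schwarz yields
$$\mu^{-2}\big(\mathbb E[R(D)u_i]\big)^2\lesssim\mathbb E|\partial_iR(D)|^2+L^2h^2.$$
Sum over $i$, use $\|\nabla R(D)\|\le L\|D\|$, and average over $\xi$. This proves the bias bound.

For $i\ne j$ and any $k$, we have $\mathbb E[D_iD_ju_k^2]=0$, since one centered factor is independent of the others. Also $|R(D)|\le L\|D\|^2/2$. For one direction and fixed $\xi$, it follows that
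$$
\mathbb E\|\hat\nabla\|^2\le\mu^{-2}\,\mathbb E\big[(f(x+D)-f(x))^2\|u\|^2\big]\lesssim d\|\nabla f(x)\|^2+L^2h^2d^3.
$$
Averaging over $K$ directions and then over $\xi$ gives
$$
\mathbb E\|\hat\nabla_K\|^2\lesssim(1+d/K)\big(\|\nabla F(x)\|^2+\sigma^2\big)+L^2h^2(d+d^3/K).
$$

Let $b$ denote the bias. Conditionally on $x_t$, the descent lemma and Young's inequality give
$$
\mathbb EF(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2+\frac\eta2\|b\|^2+\frac{L\eta^2}2\mathbb E\|\hat\nabla_K\|^2.
$$
The step-size condition absorbs the gradient part of the last term. Summing over $t$ finishes the proof. ∎

### B.7 Proof of Theorem 6

We first treat levels $b_j$ that are uniformly close to the integers $j$. Constants may depend on $m$.

**Reference rule.** Choose distinct $s_1,\dots,s_m\in[\frac13,\frac23]$ with mean $\frac12$, and extend them $m$-periodically. Let $Q_0$ jump from $j-1$ to $j$ at $t_j^0=j-s_j$. Its residual $r_0$ is $m$-periodic. Let $\lambda_k$ be the mean of $r_0^k$. Then $\lambda_1=0$.

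**Test functions.** Choose a real $\psi_0\in C_c^\infty$, supported in $[-\frac14,m+\frac14]$ and equal to one on $[\frac14,m-\frac14]$, with $\sum_i\psi_0(x-mi)=1$. Then $\hat\psi_0(0)=m$, and $\hat\psi_0$ vanishes at $\omega_l=2\pi l/m$ for $l\ne0$.

Let $\rho$ be a smooth even real function, equal to one on $[-1,1]$ and supported in $[-2,2]$. For small $\epsilon>0$, define a real Schwartz function $\psi$ by
$$
\hat\psi(\omega)=\hat\psi_0(\omega)\Big[1-\sum_{l\ne0}\rho\Big(\frac{\omega-\omega_l}\epsilon\Big)\Big].
$$
By Poisson summation, its translates by $m\mathbb Z$ still sum to one.

The $l$th removed piece has support of length at most $4\epsilon$. Its size is at most $C_l\epsilon$ and its second derivative is at most $C_l/\epsilon$, where $\sum_lC_l<\infty$. Fourier inversion gives
$$
|\psi(x)-\psi_0(x)|=O\big(\min\{\epsilon^2,x^{-2}\}\big). \tag{5}
$$

**Solving for thresholds.** For the rule with value $b_j$ on $[t_j,t_{j+1})$, put
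$$
\Phi_{i,k}(t,b)=\sum_j\int_{t_j}^{t_{j+1}}\big((b_j-x)^k-\lambda_k\big)\psi(x-mi)\,dx,\qquad i\in\mathbb Z,\quad 1\le k\le m.
$$
Regard $\Phi$ as a map of the displacements $(t_j-t_j^0)_j$ and $(b_j-j)_j$, from a small ball in $\ell^\infty\times\ell^\infty$ to $\ell^\infty$. It is $C^1$, because the first and second derivatives of its summands have bounds summable in $j$, uniformly in $i$. It vanishes at the reference rule, where
$$
\frac{\partial\Phi_{i,k}}{\partial t_j}=-\big[s_j^k-(s_j-1)^k\big]\,\psi(t_j^0-mi).
$$

With $\psi_0$ in place of $\psi$, this operator is block diagonal with one repeated $m\times m$ block. The block is invertible: the polynomials $s^k-(s-1)^k$ for $1\le k\le m$ form a basis in degree below $m$, and $s_1,\dots,s_m$ are distinct. By (5), replacing $\psi_0$ by $\psi$ changes the operator by $O(\epsilon)$ in norm.

Fix $\epsilon$ so small that the operator stays invertible and $\hat\psi\ne0$ on $[-\epsilon,\epsilon]$. The Banach-space implicit function theorem gives $a_m\in(0,\frac14)$ such that $\Phi=0$ has a solution with ordered thresholds whenever $\sup_j|b_j-j|\le a_m$.

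**The spectral gap.** Let $\hat\varphi\in C_c^\infty(-\epsilon,\epsilon)$. Extend $\hat\varphi/\hat\psi$ by zero and periodize it with period $2\pi/m$, obtaining a smooth function $A$. Since $\hat\psi$ vanishes within $\epsilon$ of every $\omega_l\ne0$, we have $\hat\varphi=A\hat\psi$ everywhere. Thus $\varphi$ is an absolutely summable combination of the functions $\psi(\cdot-mi)$. The equation $\Phi=0$ now gives $\int(r^k-\lambda_k)\varphi=0$, so $r^k-\lambda_k$ has spectral gap $\epsilon$.

For an arbitrary codebook, set $H=h/a_m$ and keep one level within distance $h$ of each point $jH$. Rescaling the construction by $H$ gives spectral gap $\epsilon a_m/h$.

**Moments and quadratics.** Let $v=\mu u$ be an Ingham perturbation that is band-limited within this gap. Lemma 1(a) gives
$$
\mathbb E\big[v^a\,r(x+v)^k\big]=\lambda_k\,\mathbb Ev^a\qquad\text{for all integers }a\ge0,\ 1\le k\le m.
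$$
Expanding the powers of $D=v+r(x+v)$ shows that its first $m$ moments do not depend on $x$. The same identity gives $\mathbb ED=0$, $\mathbb E[Du]=\mu$ and $\mathbb E[D^2u]=0$.

In $d$ dimensions, independence then gives $\mathbb E[D_jD_ku_i]=0$ for all $i,j,k$. For a quadratic $f$, the second-order term therefore contributes nothing, and
$$\mathbb E\hat\nabla(x)=\mu^{-1}\mathbb E[f(x+D)\,u]=\nabla f(x).$$
Averaging over $\xi$ completes the proof. ∎
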